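\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\CY}{\mathcal{Y}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\GW}{\mathrm{GW}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\link}{\operatorname{link}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\title{Inexactness of the Sum-of-Squares Hierarchy for the Gromov-Wasserstein Problem on Noisy Copies of a Space of Dimension Below Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

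\begin{abstract}
The Sum-of-Squares (SOS) hierarchy for the Gromov-Wasserstein (GW) problem is often exact at its first level on small instances, which suggests that generic instances might be solved at a bounded level.  In this paper, we show that this fails for the $L^2$ distortion distance when the distances are measured with noise.  Take any $n$-point cloud of unit diameter in $\mathbb{R}^3$, or any $n$-point space of unit diameter whose covering numbers grow with exponent less than four.  Form two copies with uniform weights, and perturb every distance by independent bounded noise of any fixed size.  We prove that, with high probability, every level up to $n^{c}$ is inexact, and that the error at such a level $r$ is at least $(r\log n)^{-C}$.  The bound persists when one adds the constraints that define permutations.  As a special case, we obtain an SOS lower bound for matching dense random graphs: for $r\le n^c$, level $r$ is inexact whenever the correlation is below $(r \log n)^{-C}$.  The proof extends the factorization method for planted clique to partial matchings, where rows and columns can collide separately.
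\end{abstract}

\section{Introduction}

Let $\XX=(\CX,d_\CX,\mu_\CX)$ and $\YY=(\CY,d_\CY,\mu_\CY)$ be finite metric measure spaces, and let $\Pi(\mu_\CX,\mu_\CY)$ be the set of couplings of their measures.  The {\em Gromov-Wasserstein} (GW) problem with quadratic loss is
\begin{equation}\label{eq:gw}\tag{GW}
\GW(\XX,\YY):=\min_{\pi\in\Pi(\mu_\CX,\mu_\CY)}F(\pi),\qquad
F(\pi):=\sum_{u,u',v,v'}\big(d_\CX(u,u')-d_\CY(v,v')\big)^2\,\pi_{uv}\,\pi_{u'v'} .
\end{equation}
The square root of the optimal value is the $L^2$ distortion distance of M\'emoli and Sturm \cite{Mem,Sturm}.  Computing it is NP-hard \cite{BGP}.

{\bf Exactness of semidefinite relaxations.}  Tran, Nguyen and Soh \cite{TNS} study the SOS hierarchy for \eqref{eq:gw}.  It is a sequence of semidefinite programs with values $\GW_1\le\GW_2\le\dots\le\GW$, and its first level is the relaxation of \cite{CNKS}.  They prove that each $\GW_r^{1/2}$ is a pseudo-metric and that $\GW_r$ converges to $\GW$.  Their rate applies from level $4|\CX||\CY|$ onwards.  The practical case for the hierarchy therefore rests on an observation made in both papers: already the first level solves many generic instances to optimality.  In polynomial optimization, generic data are known to give finite convergence \cite{Nie}.  It is natural to ask whether some fixed level is exact once the data are randomly perturbed, however many points there are.

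{\bf The noise model.}  We consider two noisy measurements of one object.  Fix constants $\kappa\in[0,4)$, $K\ge1$ and $v_0>0$.  Let $d_0$ be any pseudo-metric on $[n]$ of diameter at most one such that
\begin{equation}\label{eq:cov}\tag{Cov}
\text{for each $\eta\in(0,1]$, one can partition $[n]$ into at most $K\eta^{-\kappa}$ sets of diameter at most $\eta$.}
\end{equation}
Every point cloud of diameter at most one in $\mathbb{R}^3$ satisfies \eqref{eq:cov} with $\kappa=3$ and an absolute constant $K$.  Let $(A_{uv},B_{uv})$, indexed by unordered pairs of distinct points, be i.i.d.\ random vectors in $[-1,1]^2$.  We assume that they have mean zero, variances $v_A,v_B\ge v_0$, and covariance $\rho\ge0$.  Given a noise level $\sigma\in(0,1]$, we set, for $u\neq v$,
\begin{equation}\label{eq:model}
d_\CX(u,v):=d_0(u,v)+\sigma(3+A_{uv}),\qquad d_\CY(u,v):=d_0(u,v)+\sigma(3+B_{uv}).
\end{equation}
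The offset $3\sigma$ makes both functions metrics.  The spaces $\XX$ and $\YY$ are $[n]$ with these metrics and the uniform measure.  Everything except $\kappa$, $K$ and $v_0$ may depend on $n$.

\subsection{Our contributions}

Our main result answers the question above in the negative.  One might suspect that the hierarchy fails only because it does not use the equations satisfied by permutation matrices.  We therefore also treat the value $\GW_r^+\ge\GW_r$ obtained by adding these equations; see Section~\ref{sec:background}.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ for which the following holds.  Let $\XX$ and $\YY$ be given by \eqref{eq:model}, where $d_0$ satisfies \eqref{eq:cov} with $\kappa<4$, and put
\[
\delta_r:=\Big(\frac{\sigma}{r\log n}\Big)^{C/(4-\kappa)}.
\]
With probability tending to one as $n\to\infty$, every level $r$ with $\delta_r\ge\max\{\rho,n^{-1/7}\}$ satisfies
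\[
\GW_r(\XX,\YY)\ \le\ \GW_r^+(\XX,\YY)\ \le\ \GW(\XX,\YY)-\delta_r .
\]
In particular, if $\rho=0$ and $\sigma$ is fixed, then no level $r\le n^{(4-\kappa)/(8C)}$ is exact.
\end{theorem}

Without noise the two spaces coincide and the first level is exact, so it is the perturbation that creates the gap.  The choice $d_0=0$ and $\sigma=1/2$ covers two independent random spaces with distances uniform in $[1,2]$ or in $\{1,2\}$.  The decay in $r$ is of the right type: a standard argument bounds the gap from above by $O(\sqrt{\log n/r})$ (Proposition~\ref{prop:upper}).  Hence, for $\rho=0$, fixed $\sigma$ and $\log^2n\le r\le n^{(4-\kappa)/(8C)}$, the error $\GW-\GW_r$ is $r^{-\Theta(1)}$.

Our second contribution is a consequence for random graph matching.  We view $A$ and $B$ as symmetric matrices with zero diagonal.

\begin{corollary}\label{cor:matching}
Let $A$ and $B$ be as above, and let $\delta_r=(r\log n)^{-C/4}$.  With probability tending to one, for every $r$ with $\delta_r\ge\max\{\rho,n^{-1/7}\}$, the degree-$2r$ SOS relaxation of $\max_P\tr(APBP^\top)$ over permutation matrices exceeds the true maximum by at least $\delta_rn^2/2$.
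\end{corollary}

For independent $A$ and $B$ the true maximum is $O(n^{3/2}\sqrt{\log n})$ by a union bound, so every level $r=n^{o(1)}$ is off by a factor of at least $n^{1/2-o(1)}$.  For correlated copies of $G(n,1/2)$, the maximizer is the planted matching as soon as $\rho$ exceeds a constant multiple of $\sqrt{\log n/n}$ \cite{WXY}.  The corollary shows that at any correlation $\rho=n^{-\Omega(1)}$, the hierarchy needs level $n^{\Omega(1)}$ to certify the maximum.

{\bf Prior work.}  Three lines of work are close to ours.

First, lower bounds are known for specially built instances.  O'Donnell, Wright, Wu and Zhou \cite{OWWZ} construct sparse graphs that are far from isomorphic but that SOS cannot tell apart at linear degree.  Pikhurko and Verbitsky \cite{PV} construct dense graphs that are far apart but agree under Weisfeiler--Leman refinement of logarithmic dimension.  Both encode linear equations over $\mathbb{F}_2$, and neither concerns typical data.

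Second, for dense random graph matching, Ding and Li \cite{DL} give a polynomial-time algorithm in the Gaussian model at every constant correlation, and Ding, Du and Li \cite{DDL} give evidence of hardness at vanishing correlation through low-degree polynomials.  The relaxation to doubly stochastic matrices is analyzed in \cite{VWM}, and exactness conditions for a first-level semidefinite relaxation are given in \cite{CS}.  We know of no earlier lower bound for the higher levels of the SOS hierarchy on dense random instances of graph matching or of \eqref{eq:gw}.

Third, our proof builds on the planted clique lower bound of Barak, Hopkins, Kelner, Kothari, Moitra and Potechin \cite{BHKKMP}; see also \cite{PR}.  Pseudo-calibration and the recursive factorization along vertex separators are theirs, and Lemma~\ref{lem:one} is a version of their tradeoff lemma.  Our trace estimate follows the graph matrix bounds of \cite{AMP}.  These results do not apply directly, because the interaction $A_{xx'}B_{yy'}$ between two assignments is far from having independent entries: two assignments can share a row without sharing a column.  The new step is Proposition~\ref{prop:tradeoff}, which shows by submodularity that a loss on the rows is repaid on the columns.  We also confine the construction to small neighborhoods, at a cost of only the square root of their number.  This square root is what lets us reach every dimension below four.

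\section{Background}\label{sec:background}

Logarithms are natural, and $\|\cdot\|$ is the operator norm.

{\bf The hierarchy.}  A {\em pseudo-coupling of level $r$} is a linear functional $\ell$ on the polynomials in $\pi$ of degree at most $2r$ such that $\ell(1)=1$ and, whenever the degrees allow,
\begin{equation}\label{eq:hier}
\ell(\pi^\alpha h^2)\ge0,\qquad
\ell\Big(h\cdot\big(\textstyle\sum_v\pi_{uv}-\mu_\CX(u)\big)\Big)=0,\qquad
\ell\Big(h\cdot\big(\textstyle\sum_u\pi_{uv}-\mu_\CY(v)\big)\Big)=0
\end{equation}
for all monomials $\pi^\alpha$ and polynomials $h$.  The value $\GW_r$ is the minimum of $\ell(F)$ over these functionals.  This is the Schm\"udgen-type hierarchy of \cite{TNS}; it is shown there to equal their Putinar-type hierarchy at level $2r$.  For uniform measures on $n$ points, $\GW_r^+$ is defined by requiring in addition that $\ell$ vanish on the multiples of $\pi_{uv}^2-\pi_{uv}/n$, and on the multiples of the product of two distinct entries in one row or one column.

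{\bf An upper bound on the gap.}  We record for comparison a direct application of correlation rounding \cite{BRS,RT}.

\begin{proposition}\label{prop:upper}
If $|\CX|=n$ and both spaces have diameter at most $R$, then $\GW-\GW_r\le R^2\sqrt{\log n/(4r-2)}$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Given $\ell$, the numbers $\ell(\pi_{z_1}\cdots\pi_{z_{2r}})$ form the law of an exchangeable sequence $Z_1,\dots,Z_{2r}$ in $\CX\times\CY$.  Given any of the other terms, the law of each term is a coupling.  So the $\CY$-coordinate of $Z_{2r}$ is independent of $Z_{<2r}$, and the mutual information $I(Z_{<2r};Z_{2r})$ is at most $\log n$.  By the chain rule, $I(Z_t;Z_{2r}\mid Z_{<t})\le\log n/(2r-1)$ for some $t<2r$.  Let $\pi$ be the law of $Z_t$ given $Z_{<t}$.  Pinsker's inequality bounds $\EE F(\pi)-\ell(F)$ by the stated quantity.
\end{proof}

{\bf Separators.}  Let $U$ and $T$ be vertex sets in a graph.  A {\em $(U,T)$-separator} is a set of vertices that meets every path from $U$ to $T$, where single vertices count as paths.  Let $\link(U,T)$ be the largest number of vertex-disjoint paths from $U$ to $T$.  By Menger's theorem, it is the least size of a separator.  As a function of $T$ it is the rank function of a matroid \cite{Perfect,Mason}, so it is monotone and submodular.  We say that $U$ is {\em linked into} $T$ if $\link(U,T)=|U|$.

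A graph is a {\em left graph from $U$ to $S$} if (i) $S$ is the only $(U,S)$-separator with at most $|S|$ vertices, (ii) every vertex outside $S$ is joined to $U$ by a path avoiding $S$, and (iii) no edge has both ends in $S$.  In a left graph, either $|U|>|S|$, or $U=S$ and there are no other vertices and no edges.  We write $G=\lambda\circ G'$ if $G$ is the union of a left graph $\lambda$ from $U$ to $S$ and a graph $G'$ whose common vertices with $\lambda$ are exactly $S$.

\begin{lemma}\label{lem:cut}
{\rm (a)} Suppose $G=\lambda\circ G'$ and $T\subset G'$.  Then $G$ is a left graph from $U$ to $T$ if and only if $G'$ is a left graph from $S$ to $T$.

{\rm (b)} Any graph $G$ with vertex sets $U$ and $T$ can be written in exactly one way as $\lambda\circ G'$, where $\lambda$ is a left graph from $U$ to some set $S$, $T\subset G'$, and $S$ is linked into $T$ in $G'$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:cut}]
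We first show that, if $G=\lambda\circ G'$ and $T\subset G'$, then
\begin{equation}\label{eq:star}
\text{the minimum $(U,T)$-separators of $G$ are the minimum $(S,T)$-separators of $G'$.}
\end{equation}
Every $(S,T)$-separator of $G'$ is a $(U,T)$-separator of $G$.  Conversely, let $W$ be a $(U,T)$-separator, and let $W_1$ be its part outside $G'$.  Let $S_1$ be the set of $s\in S$ such that $W_1$ meets every path in $\lambda$ from $U$ to $s$ that avoids $S\setminus\{s\}$.  Then $(W\setminus W_1)\cup S_1$ is an $(S,T)$-separator of $G'$, and $W_1\cup(S\setminus S_1)$ is a $(U,S)$-separator of $\lambda$.  By (i), either $|S_1|<|W_1|$ or $S_1=W_1=\emptyset$.  This proves \eqref{eq:star}.

(a) Condition (i) transfers by \eqref{eq:star}.  Condition (ii) transfers because, by (i) for $\lambda$, each $s\in S$ is reached from $U$ by a path avoiding $S\setminus\{s\}$.  Condition (iii) transfers because each edge of $\lambda$ has an end outside $G'$.

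(b) For a separator $W$, let $\mathcal{R}(W)$ be the set of vertices reached from $U$ by paths avoiding $W$.  Choose a minimum $(U,T)$-separator $S$ with $\mathcal{R}(S)$ minimal.  Let $\lambda$ consist of $\mathcal{R}(S)\cup S$ and the edges meeting $\mathcal{R}(S)$, and let $G'=G-\mathcal{R}(S)$.  Minimality gives (i), conditions (ii) and (iii) hold by construction, and Menger's theorem links $S$ into $T$ in $G'$.  For uniqueness, take any decomposition as in (b).  By \eqref{eq:star}, $S$ is a minimum separator and $\mathcal{R}(S)\subset \mathcal{R}(W)$ for every minimum separator $W$.  This determines $\mathcal{R}(S)$.  The set $S$ then consists of the vertices outside $\mathcal{R}(S)$ that lie in $U$ or have a neighbor in $\mathcal{R}(S)$.
\end{proof}

\section{Pseudo-Moments for Partial Matchings}\label{sec:moments}

In this section we construct a pseudo-distribution over partial matchings that correlates with the noise.  Let $X_1,\dots,X_N,Y_1,\dots,Y_N$ be disjoint subsets of $[n]$, each with $m$ elements, and put
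\[
Z:=\bigcup_{i=1}^N X_i\times Y_i,\qquad \nu:=|Z|^{1/2}=m\sqrt N\le n .
\]
We call $z=(x,y)\in Z$ a {\em cell}, with {\em row} $x$ and {\em column} $y$.  Two cells {\em conflict} if they share a row or a column, or both.  A {\em matching} is a set of cells no two of which conflict.  For non-conflicting cells let $S_{zz'}:=A_{xx'}B_{yy'}$.  Rows and columns are different points of $[n]$, so all the variables $A_{xx'}$ and $B_{yy'}$ that appear here are independent, whatever the value of $\rho$.

We use one variable $P_z$ for each cell, subject to the relations
\begin{equation}\label{eq:rel}\tag{Mat}
P_z^2=P_z,\qquad P_zP_{z'}=0\quad\text{for distinct conflicting cells $z,z'$}.
\end{equation}

\begin{theorem}\label{thm:moments}
There is an absolute constant $C_1\ge1$ for which the following holds.  Let $n\ge16$ and $k\ge2$, and put
\[
D:=\lceil10k^2\log n\rceil,\qquad\tau:=D^{-C_1},\qquad\omega:=\tau^2/\nu .
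\]
With probability at least $1-n^{-10}$, there is a linear functional $\ell$ on the polynomials in $P$ of degree at most $2k$ that respects \eqref{eq:rel}, has $\ell(1)=1$ and $\ell(h^2)\ge0$ whenever $\deg h\le k$, and satisfies
\begin{equation}\label{eq:low}
|\ell(P_z)/\omega-1|\le4\tau^2,\qquad |\ell(P_zP_{z'})/\omega^2-1-\tau S_{zz'}|\le4\tau^2
\end{equation}
for all cells $z$ and all non-conflicting pairs $z,z'$.
\end{theorem}

The proof occupies this section and the next.  For a graph $H$ whose vertex set is a matching, write $v(H)$ and $e(H)$ for its numbers of vertices and edges, and $\chi_H$ for the product of $S_{zz'}$ over its edges.  For a matching $I$ we define
\begin{equation}\label{eq:def}
\ell_0\Big(\prod_{z\in I}P_z\Big):=\sum_H\tau^{e(H)}\omega^{v(H)}\chi_H .
\end{equation}
The sum runs over the graphs $H$ with at most $D$ edges whose vertex set is a matching containing $I$, and which have no isolated vertex outside $I$.  We extend $\ell_0$ by \eqref{eq:rel}, and we will take $\ell=\ell_0/\ell_0(1)$.

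{\bf Ribbons.}  A {\em ribbon} is a graph $H$ on a matching, together with two vertex sets $U$ and $V$ of size at most $k$, such that no vertex outside $U\cup V$ is isolated.  We call $U$ and $V$ its left and right {\em boundaries}.  Its {\em weight} is
\[
\tau^{e(H)}\,\omega^{v(H)-(|U|+|V|)/2}\,\chi_H .
\]
The transpose of a ribbon exchanges the boundaries.  A ribbon is {\em left} if it is a left graph from $U$ to $V$, and {\em middle} if $\link(U,V)=|U|=|V|$.

The {\em matrix} of a family of ribbons is indexed by the matchings of size at most $k$.  Its $(U,V)$ entry is the total weight of the members with boundaries $U$ and $V$.  Let $\M_e$ and $\LL_e$ be the matrices of all ribbons and of all left ribbons with $e$ edges.  Then $\sum_{e\le D}\M_e$ is the moment matrix of $\ell_0$, with row and column $I$ divided by $\omega^{|I|/2}$.  Our task is to show that it is positive semidefinite.

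{\bf Chains.}  A {\em chain} is a sequence of ribbons in which the right boundary of each is the left boundary of the next.  Its weight is the product of their weights, and its boundaries are the two outer ones.  A family of chains has a matrix as before.  The {\em skeleton} of a chain is the graph obtained from disjoint copies of its ribbons by gluing consecutive ones along their common boundary.  Every vertex of the skeleton carries a cell, and the cells of different vertices may conflict.

Consider a triple $(\lambda,\mathsf{C},\lambda'^\top)$ that forms a chain, where $\mathsf{C}$ is a chain and $\lambda,\lambda'$ are left ribbons.  A skeleton vertex is {\em new} if it does not belong to $\mathsf{C}$.  It is {\em marked} if it is new and its cell conflicts with that of another skeleton vertex.  The triple is {\em clean} if no vertex is marked.

Let $\CC_0$ be the family of middle ribbons.  Let $\CC_{j+1}$ consist of the triples $(\gamma,\mathsf{C},\gamma'^\top)$ with $\mathsf{C}\in\CC_j$ that are not clean and that satisfy
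\begin{equation}\label{eq:linked}
\text{in $\gamma$, the set $U_\gamma$ is linked into $V_\gamma\cup\{\text{marked vertices of }\gamma\}$, and likewise in $\gamma'$.}
\end{equation}
Each step increases the total size of the two boundaries, so $\CC_j$ is empty for $j>2k$.  Let $\Q^{(j)}_e$ be the matrix of the chains in $\CC_j$ with $e$ edges in total, and let $\Q_e:=\sum_j(-1)^j\Q_e^{(j)}$.  These matrices are symmetric.

\begin{proposition}\label{prop:factor}
For every $e\ge0$, one has $\M_e=\sum_{a+b+c=e}\LL_a\Q_b\LL_c^\top$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:factor}]
Let $\mathbf{T}^{(j)}$ be the matrix of the clean triples with $\mathsf{C}\in\CC_j$ and $e$ edges in total.  Cutting a ribbon along a set of vertices preserves its weight and its number of edges.

[$\M_e=\mathbf{T}^{(0)}$]:  Apply Lemma~\ref{lem:cut}(b) to a ribbon with $T=V$.  This splits off a left ribbon from $U$ to a set $S$.  Apply the lemma to the remainder, now from $V$ towards $S$.  This splits off a left ribbon from $V$ to a set $S'$.  Both $S$ and $S'$ have size $\link(U,V)$, so what is left is a middle ribbon, and we obtain a clean triple.  Conversely, the skeleton of a clean triple is a ribbon.  In it, $S$ is linked into $V$, through the middle ribbon and then through $\lambda'$.  By the uniqueness in Lemma~\ref{lem:cut}(b), the two constructions are inverse to each other.

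[$\sum\LL_a\Q^{(j)}_b\LL_c^\top=\mathbf{T}^{(j)}+\mathbf{T}^{(j+1)}$]:  The left side sums over all triples $(\lambda,\mathsf{C},\lambda'^\top)$ with $\mathsf{C}\in\CC_j$.  Suppose that such a triple is not clean.  Apply Lemma~\ref{lem:cut}(b) to $\lambda$, with $T$ the union of $V_\lambda$ and the marked vertices of $\lambda$, to write $\lambda=\lambda_1\circ\gamma$.  In the same way write $\lambda'=\lambda_1'\circ\gamma'$.  By Lemma~\ref{lem:cut}(a), $\gamma$ and $\gamma'$ are left ribbons.  They contain all the marked vertices.  Hence $\mathsf{C}'=(\gamma,\mathsf{C},\gamma'^\top)$ has the same marked vertices and lies in $\CC_{j+1}$, and the triple $(\lambda_1,\mathsf{C}',\lambda_1'^\top)$ is clean.  Conversely, take a clean triple of this form.  Then $\lambda_1\circ\gamma$ and $\lambda_1'\circ\gamma'$ are left ribbons by Lemma~\ref{lem:cut}(a), and cutting them returns the triple by Lemma~\ref{lem:cut}(b).

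The alternating sum over $j$ now telescopes to $\mathbf{T}^{(0)}$.
\end{proof}

\section{Positivity Analysis}\label{sec:positivity}

The goal of this section is to show that $\sum_{e\le D}\Q_e$ is close to the identity, and to deduce Theorem~\ref{thm:moments}.

Consider a chain with boundaries $U$ and $V$ whose skeleton has $v$ vertices.  Its {\em row graph} is the multigraph obtained from the skeleton by identifying vertices that have the same row.  It has no loops.  An edge of the row graph is {\em simple} if it has multiplicity one.  A row is {\em free} if it meets no simple edge and is not the row of a cell of $U$ or $V$.  Let $t$ be the number of rows and $f$ the number of free rows.  Let $s$ be the largest number of disjoint paths of simple edges from the rows of $U$ to the rows of $V$.  We define
\[
\Phi_{\rm row}:=(v-t)+s-f .
\]
We define $\Phi_{\rm col}$ in the same way from the columns, and we put $\Phi:=\Phi_{\rm row}+\Phi_{\rm col}$.  Lemma~\ref{lem:norm} below shows that $\Phi$ controls the power of $n$ in the norm of the corresponding matrix.  The main step is the following.

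\begin{proposition}\label{prop:tradeoff}
Every chain in $\bigcup_j\CC_j$ satisfies $\Phi\ge|U|+|V|$.
\end{proposition}

Neither $\Phi_{\rm row}$ nor $\Phi_{\rm col}$ need be as large as $(|U|+|V|)/2$.  We first bound each of them in terms of its own collisions.

\begin{lemma}\label{lem:one}
Let $\mathsf{C}'=(\gamma,\mathsf{C},\gamma'^\top)$, where $\gamma$ and $\gamma'$ are left ribbons.  Let $W$ and $W'$ be the sets of new vertices of $\gamma$ and of $\gamma'$ that share their row with another skeleton vertex.  Then
\[
\Phi_{\rm row}(\mathsf{C}')-\Phi_{\rm row}(\mathsf{C})\ \ge\ \link_\gamma(U_\gamma,V_\gamma\cup W)-|V_\gamma|+\link_{\gamma'}(U_{\gamma'},V_{\gamma'}\cup W')-|V_{\gamma'}| .
\]
The same holds for columns.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:one}]
Let $T$ and $T'$ be the sets of rows of $V_\gamma\cup W$ and of $V_{\gamma'}\cup W'$.  Call a row {\em old} if it occurs in $\mathsf{C}$, and {\em private} if it belongs to a new vertex outside $W\cup W'$.  Every edge at a private row is simple, because the rows within one ribbon are distinct.

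Take a largest family of disjoint paths in $\gamma$ from $U_\gamma$ to $V_\gamma\cup W$, each stopped at its first vertex in the latter set.  Let $E\subset T$ be the set of rows at which they end.  All their other rows are private, so their edges are simple.  Define $E'\subset T'$ in the same way.  Let $O$ be the set of old rows in $T\cap T'$.  Let $J$ be the set of rows in $(T\cup T')\setminus(E\cup E')$ that are not free in $\mathsf{C}'$.  We track the three terms of $\Phi_{\rm row}$ in passing from $\mathsf{C}$ to $\mathsf{C}'$.

[The term $v-t$]:  The rows of $T\cup T'$ that are not old are exactly those of $(T\cap T')\setminus O$.  So $v-t$ increases by
\[
|W|+|W'|-|T\cap T'|+|O|=|T\cup T'|+|O|-|V_\gamma|-|V_{\gamma'}| .
\]

[The term $f$]:  Private rows and the rows of $E\cup E'$ are not free, since they lie on the boundary or meet a simple edge.  An old row outside $T\cup T'$ meets no new edge and lies on neither the old nor the new boundary, so it keeps its status.  Hence $f$ increases by at most $|T\cup T'|-|E\cup E'|-|J|$.

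[The term $s$]:  Each row of $E\cap E'$ joins a path of the first family to one of the second.  Next take $s(\mathsf{C})$ disjoint paths of simple edges in the row graph of $\mathsf{C}$.  Each runs from $T$ to $T'$.  Consider one that avoids $O\cup J$.  It has a subpath from a row $x\in T\setminus T'$ to a row $x'\in T'\setminus T$ whose interior avoids $T\cup T'$.  An edge of $\gamma$ between old rows has both ends in $T$, and an edge of $\gamma'$ between old rows has both ends in $T'$.  So the edges of the subpath are still simple in $\mathsf{C}'$, and $x$ and $x'$ are not free.  As they are not in $J$, we have $x\in E$ and $x'\in E'$.  The subpath therefore extends to the two new boundaries.  All the paths found in this way are disjoint, so $s$ increases by at least $|E\cap E'|-|O|-|J|$.

Adding the three estimates shows that $\Phi_{\rm row}$ increases by at least $|E|+|E'|-|V_\gamma|-|V_{\gamma'}|$.
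\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tradeoff}]
A middle ribbon has $\Phi_{\rm row}=\Phi_{\rm col}=|U|=|V|$.  Now let $(\gamma,\mathsf{C},\gamma'^\top)\in\CC_{j+1}$.  Let $W_{\rm row}$ and $W_{\rm col}$ be the sets $W$ of Lemma~\ref{lem:one} for rows and for columns.  Their union is the set of marked vertices of $\gamma$.  Put $g(W):=\link_\gamma(U_\gamma,V_\gamma\cup W)$.  We have $g(\emptyset)=|V_\gamma|$ because $\gamma$ is left, and $g(W_{\rm row}\cup W_{\rm col})=|U_\gamma|$ by \eqref{eq:linked}.  Since $g$ is monotone and submodular,
\[
g(W_{\rm row})+g(W_{\rm col})\ge|U_\gamma|+|V_\gamma| .
\]
The same holds for $\gamma'$.  Adding Lemma~\ref{lem:one} for rows and for columns, we find that $\Phi$ increases by at least $|U_\gamma|-|V_\gamma|+|U_{\gamma'}|-|V_{\gamma'}|$.  This is the increase of $|U|+|V|$, and the claim follows by induction.
\end{proof}

{\bf Norm bounds.}  The {\em pattern} of a chain is the isomorphism type of its skeleton, together with the division into ribbons, the boundaries, and the two partitions of the vertices by row and by column.  The pattern determines $\Phi$, and it determines whether the chain belongs to $\CC_j$.  For a pattern with $v$ vertices we put $w:=2v-|U|-|V|$.  Here and in the rest of this section, $U$ and $V$ are sets of skeleton vertices.  At most $w$ vertices lie outside $U\cap V$.  A vertex of $U\cap V$ belongs to every ribbon of the chain, so it conflicts with no other vertex.  We call it {\em idle} if it meets no edge.  A pattern with $e$ edges has at most $w+2e$ vertices that are not idle.

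For a random matrix $\mathbf{N}$ we write $\|\mathbf{N}\|_{(D)}:=(\EE\|\mathbf{N}\|^{2D})^{1/(2D)}$.

\begin{lemma}\label{lem:norm}
The matrix $\mathbf{N}$ of all chains with a given pattern satisfies, with the convention $0^0=1$,
\[
\|\mathbf{N}\|_{(D)}\le2\,k^{w+2e}(2Dw)^{2w}\,\tau^{e+w}\,\nu^{(|U|+|V|-\Phi)/2}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:norm}]
{}[Passing to tuples]:  Order $U$ and $V$.  A {\em labeling} assigns cells to the vertices of the pattern, with exactly the prescribed coincidences of rows and of columns.  Let $\mathbf{W}$ be the matrix, indexed by ordered tuples of cells, that sums the product of $S_{zz'}$ along the edges over all labelings with the given boundary tuples.  Each chain comes from as many labelings as the pattern has automorphisms.  This number is at least $k_0!$, where $k_0$ is the number of idle vertices.  Forgetting the order of a $u$-tuple is an operator of norm $\sqrt{u!}$.  Therefore
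\[
\|\mathbf{N}\|\le\tau^e\omega^{w/2}\frac{\sqrt{|U|!\,|V|!}}{k_0!}\|\mathbf{W}\|\le k^{w+2e}\tau^{e+w}\nu^{-w/2}\|\mathbf{W}\| .
\]

[Counting rows and columns]:  Expand $\EE\tr(\mathbf{W}\mathbf{W}^\top)^D$.  A term is a sequence of $2D$ labelings, glued alternately along $V$ and $U$, that begins and ends at the same tuple.  Each term is at most one in absolute value, and it vanishes if some variable $A_{xx'}$ or $B_{yy'}$ occurs exactly once.

Fix a non-zero term and one of its labelings.  Call a row of this labeling {\em past} if it occurs in an earlier labeling or in the initial tuple, and {\em future} if it occurs in a later labeling or in the initial tuple.  The rows of one boundary are past, and those of the other are future.  A simple edge must occur in another labeling, so its ends are both past or both future.  It follows that each of the $s$ disjoint paths contains a row that is both past and future, and that only free rows can be neither.  Hence
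\[
\#\{\text{rows that are not past}\}+\#\{\text{rows that are not future}\}\le t-s+f=v-\Phi_{\rm row}.
\]
Summing over the $2D$ labelings counts each row outside the initial tuple exactly twice.  So the term uses at most $k+D(v-\Phi_{\rm row})$ distinct rows.  In the same way it uses at most $k+D(v-\Phi_{\rm col})$ distinct columns.

[Counting terms]:  A vertex of $U\cap V$ has the same cell in all the labelings and conflicts with no other vertex.  So there are at most $(2Dw)^{4Dw}$ ways to decide which rows and which columns coincide in a term.  Suppose that there are $a$ distinct rows and $a'$ distinct columns.  Join a row to a column if they form a cell of the term.  Each connected component lies in a single set $X_i\cup Y_i$, and there are at most $(a+a')/2$ components.  The number of ways to choose the rows and columns is therefore at most
\[
N^{(a+a')/2}m^{a+a'}=\nu^{a+a'}.
\]
We conclude that $\EE\|\mathbf{W}\|^{2D}\le(2Dw)^{4Dw}\nu^{2k+D(2v-\Phi)}$.  The lemma follows since $\nu^{k/D}\le2$.
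\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:moments}]
{}[Summing over patterns]:  Consider the patterns with at most $4k+1$ ribbons and given values $e\le D$ and $w$, where $e+w\ge1$.  A vertex that lies in no boundary of any ribbon meets an edge, so $v\le2e+(4k+2)k\le3D$ and $w\le6D$.  To specify a pattern, we give the numbers of ribbons, of idle vertices and of other vertices.  For each vertex that is not idle, we give the interval of ribbons containing it, its membership in $U$ and $V$, and its two classes.  For each edge, we give its ends and its ribbon.  So there are $D^{O(e+w)}$ patterns.

A left ribbon has $\Phi=2|V|$.  By Lemma~\ref{lem:norm} and Proposition~\ref{prop:tradeoff}, there is an absolute constant $C_0\ge1$ such that, with $\Gamma:=D^{C_0}$, the sum of $\|\mathbf{N}\|_{(D)}$ over the patterns with given $(e,w)$ is at most
\[
(\Gamma\tau)^{e+w}\quad\text{for chains in }\textstyle\bigcup_j\CC_j,\qquad\qquad n^{k/2}(\Gamma\tau)^{e+w}\quad\text{for left ribbons.}
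\]
In both families the patterns with $e=w=0$ contribute the identity matrix.  We set $C_1:=4C_0$, so that $\Gamma\tau=\Gamma^{-3}\le10^{-6}$.

Let $\mathbf{E}$ be the diagonal matrix of the ribbons with $U=V$, at most $D$ edges, and at least one vertex outside $U$.  These are middle ribbons with $e\ge1$ and $w\ge2$, so $\|\mathbf{E}\|_{(D)}\le4\Gamma^{-9}\le\tau^2/2$.  By Markov's inequality, $\|\mathbf{N}\|\le2\|\mathbf{N}\|_{(D)}$ holds for any given random matrix except with probability $4^{-D}$.  We sum the above bounds over $w$.  With probability at least $1-(2D+3)4^{-D}\ge1-n^{-10}$, we then have for all $1\le e\le D$
\[
\|\Q_0-\mathbf{I}\|\le\tfrac14,\quad\|\Q_e\|\le8^{-e},\quad\|\LL_0-\mathbf{I}\|\le n^{k/2},\quad\|\LL_e\|\le n^{k/2}8^{-e},\quad\|\mathbf{E}\|\le\tau^2 .
\]

[Positivity]:  Put $\LL:=\sum_{e\le D}\LL_e$ and $\Q:=\sum_{e\le D}\Q_e$.  Then $\Q\succeq\frac12\mathbf{I}$.  The matrix $\LL-\mathbf{I}$ has norm at most $n^k$, and its non-zero entries have $|U|>|V|$.  So $(\LL-\mathbf{I})^{k+1}=0$ and $\|\LL^{-1}\|\le(k+1)n^{k^2}\le n^{2k^2}$.  Hence $\LL\Q\LL^\top\succeq\frac12n^{-4k^2}\mathbf{I}$.  On the other hand, Proposition~\ref{prop:factor} and the inequality $2^D\ge n^{6k^2}$ give
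\[
\Big\|\LL\Q\LL^\top-\sum_{e\le D}\M_e\Big\|\le8n^k\sum_{e>D}(e+1)^28^{-e}\le8n^k2^{-D}\le\tfrac12n^{-4k^2}.
\]
Therefore $\sum_{e\le D}\M_e\succeq0$, which says that $\ell_0(h^2)\ge0$ whenever $\deg h\le k$.

[Low moments]:  In \eqref{eq:def}, the graphs with a vertex outside $I$ contribute $\omega^{|I|}\mathbf{E}(I,I)$.  So $\ell_0(1)$, $\ell_0(P_z)/\omega$ and $\ell_0(P_zP_{z'})/\omega^2$ are within $\tau^2$ of $1$, $1$ and $1+\tau S_{zz'}$ respectively.  Dividing by $\ell_0(1)$ gives \eqref{eq:low}.
\end{proof}

\section{Inexactness of the Hierarchy}\label{sec:gw}

In this section we prove Theorem~\ref{thm:main}.  We first show that no coupling does appreciably better than the identity coupling $\pi_{\rm id}$.  We then use Theorem~\ref{thm:moments} to build a pseudo-coupling that does, by exchanging nearby points.

\begin{lemma}\label{lem:true}
In the model \eqref{eq:model}, one has $F(\pi_{\rm id})\le\GW(\XX,\YY)+3n^{-1/6}$ with probability tending to one.
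\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:true}]
Put $\Theta:=\sigma^2(v_A+v_B-2\rho)\le2$ and $j:=\lfloor n^{2/5}\rfloor$.  Hoeffding's inequality gives $F(\pi_{\rm id})\le\Theta+n^{-1/6}$ with high probability.

Fix distinct points $u_1,\dots,u_j$ and distinct points $v_1,\dots,v_j$.  Consider the average of $(d_\CX(u_a,u_b)-d_\CY(v_a,v_b))^2$ over $a<b$.  Each term lies in $[0,9]$ and has mean at least $\Theta$, and each pair $(A_{uv},B_{uv})$ affects at most two terms.  By the bounded differences inequality, the average is below $\Theta-n^{-1/6}$ with probability $\exp(-\Omega(n^{7/15}))$.  There are at most $n^{2j}$ choices of points, so with high probability this happens for none of them.

Now let $\pi$ be any coupling, and draw $j$ independent pairs from it.  The above average has expectation $F(\pi)$, and the points are distinct on both sides with probability at least $1-j^2/n$.  So $F(\pi)\ge(1-n^{-1/5})(\Theta-n^{-1/6})\ge\Theta-2n^{-1/6}$ for large $n$.
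\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We take $C:=64C_1$, and we assume that $n$ is large in terms of $\kappa$, $K$ and $v_0$.  Fix a level $r$ with $\delta_r\ge\max\{\rho,n^{-1/7}\}$.  There are at most $n$ such levels.  Apart from that of Lemma~\ref{lem:true}, each event below fails with probability $O(n^{-4/3})$, so a union bound covers all of them.

[Choosing the cells]:  Let $\tau$ be given by Theorem~\ref{thm:moments} with $k=2r$.  Then $(r\log n)^{-2C_1}\le\tau\le1/\log n$.  Put $\eta:=(\sigma\tau)^{8/(4-\kappa)}$, so that
\begin{equation}\label{eq:eta}
\eta^2=(\sigma\tau)^4\eta^{\kappa/2},\qquad\eta\le\sigma,\qquad\eta^4\ge\delta_r\ge\max\{\rho,n^{-1/7}\}.
\end{equation}
Partition $[n]$ as in \eqref{eq:cov}, and let $m:=\lfloor n\eta^\kappa/(4K)\rfloor\ge n\eta^\kappa/(8K)$.  Cut each part into groups of $2m$ points and a remainder of fewer than $2m$ points.  The remainders hold at most $n/2$ points in total.  Halve the $i$-th group into $X_i$ and $Y_i$.  Then $n/4\le Nm\le n/2$, and $d_0(x,y)\le\eta$ for each cell $(x,y)$.  Let $\ell$ be the functional of Theorem~\ref{thm:moments}, and put
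\begin{equation}\label{eq:beta}
\beta:=\frac{\omega|Z|}{n}=\tau^2\sqrt{\frac{Nm}{n}\cdot\frac mn},\qquad\text{so that}\qquad\frac{\tau^2\eta^{\kappa/2}}{6\sqrt K}\le\beta\le1 .
\end{equation}

[The pseudo-coupling]:  For $z=(x,y)$ let $\mathbf{e}_z:=\mathbf{e}_x-\mathbf{e}_y\in\mathbb{R}^n$, and substitute
\[
\pi(P):=\frac1n\Big(\mathbf{I}-\sum_{z\in Z}P_z\,\mathbf{e}_z\mathbf{e}_z^\top\Big).
\]
If $P$ is the indicator of a matching, then $n\pi(P)$ is the permutation matrix that exchanges the two points of each of its cells.  The marginal constraints hold identically.  Modulo \eqref{eq:rel}, each entry of $n\pi(P)$ equals its own square, and distinct entries in one row or one column have product zero.  Hence $\pi^\alpha h^2$ is congruent to a positive multiple of $(\pi^\alpha h)^2$, and $\pi^\alpha h$ has degree at most $2r=k$.  So $h\mapsto\ell(h(\pi(P)))$ satisfies \eqref{eq:hier} and is feasible for $\GW_r^+$.

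[Expanding the objective]:  Let $\widehat A:=d_0+\sigma A$ and $\widehat B:=d_0+\sigma B$, both with zero diagonal.  For a permutation matrix $\Sigma$ the offsets in \eqref{eq:model} cancel, and
\begin{equation}\label{eq:qap}
n^2F(\Sigma/n)=\tr\widehat A^2+\tr\widehat B^2-2\tr(\widehat A\Sigma\widehat B\Sigma^\top).
\end{equation}
Expanding this at $\Sigma=n\pi(P)$ gives
\begin{equation}\label{eq:expand}
F(\pi_{\rm id})-F(\pi(P))=\frac2{n^2}\Big(-2\sum_zp_zP_z+\sum_{z,z'}q_{zz'}P_zP_{z'}\Big),
\end{equation}
where the second sum runs over ordered non-conflicting pairs, and
\[
p_z:=\sum_{u\ne x,y}(\widehat A_{xu}-\widehat A_{yu})(\widehat B_{xu}-\widehat B_{yu}),\qquad
q_{zz'}:=(\mathbf{e}_z^\top\widehat A\mathbf{e}_{z'})(\mathbf{e}_z^\top\widehat B\mathbf{e}_{z'}).
\]
A polynomial is determined modulo \eqref{eq:rel} by its values on matchings, so we may apply $\ell$ to \eqref{eq:expand}.

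[Bounding the linear part]:  The terms of $p_z$ are independent, bounded by $9$ in absolute value, and of mean at most $\eta^2+2\rho$.  By Hoeffding's inequality, $p_z\le n(\eta^2+2\rho+n^{-1/3})$ for all $z$.  Since $0\le\ell(P_z)\le2\omega$ and $\rho\le\eta^2$,
\begin{equation}\label{eq:lin}
\frac2{n^2}\sum_zp_z\,\ell(P_z)\le12\beta\eta^2+4n^{-1/3}.
\end{equation}

[Bounding the quadratic part]:  We have $|q_{zz'}|\le(2\eta+4\sigma)^2\le36\sigma^2$, and
\[
\EE\,q_{zz'}=(\mathbf{e}_z^\top d_0\,\mathbf{e}_{z'})^2+4\sigma^2\rho\ge0,\qquad
\EE\,q_{zz'}S_{zz'}=\sigma^2(v_Av_B+\rho^2)\ge\sigma^2v_0^2 .
\]
There are at least $|Z|^2/2$ ordered non-conflicting pairs.  Each term of $\sum q_{zz'}(1+\tau S_{zz'})$ depends on the noise at four pairs of points, and each pair of points affects at most $2m^2$ terms.  So the variance of this sum is $O(|Z|^2m^2)=O(|Z|^4/n^2)$.  By Chebyshev's inequality, the sum is at least $|Z|^2(\sigma^2\tau v_0^2/2-n^{-1/3})$, except with probability $O(n^{-4/3})$.  Together with \eqref{eq:low}, this gives
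\begin{equation}\label{eq:quad}
\frac1{n^2}\sum_{z,z'}q_{zz'}\,\ell(P_zP_{z'})\ge\beta^2\Big(\frac{\sigma^2\tau v_0^2}2-144\sigma^2\tau^2\Big)-n^{-1/3}\ge\frac{\beta^2\sigma^2\tau v_0^2}4-n^{-1/3}.
\end{equation}

[Conclusion]:  By \eqref{eq:eta} and \eqref{eq:beta}, and because $\tau\le1/\log n$,
\[
\beta\ \ge\ \frac{\beta\sigma^2\tau v_0^2}4\ \ge\ \frac{v_0^2(\sigma\tau)^3\eta^{\kappa/2}}{24\sqrt K}\ =\ \frac{v_0^2\,\eta^2}{24\sqrt K\,\sigma\tau}\ \ge\ 13\eta^2 .
\]
Substituting \eqref{eq:lin} and \eqref{eq:quad} into \eqref{eq:expand}, we obtain
\[
F(\pi_{\rm id})-\GW_r^+\ge2\beta\eta^2-10n^{-1/3}\ge2\eta^4-10n^{-1/3}.
\]
Lemma~\ref{lem:true} and \eqref{eq:eta} now give $\GW-\GW_r^+\ge2\delta_r-10n^{-1/3}-3n^{-1/6}\ge\delta_r$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:matching}]
Take $d_0=0$, $\kappa=0$ and $\sigma=1$.  The functional built above is feasible for the degree-$2r$ relaxation over permutation matrices $\Sigma=n\pi$.  It respects \eqref{eq:qap}, since that identity holds on all matchings.  Its value on $F$ is at most $\GW-\delta_r\le\min_\Sigma F(\Sigma/n)-\delta_r$.  The claim follows from \eqref{eq:qap}.
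\end{proof}

\section{Conclusions and Future Directions}

We showed that independent noise on the distances makes the SOS hierarchy for the $L^2$ distortion distance inexact up to a polynomial level, for two copies of any space whose covering exponent is below four.  The mechanism is a competition between two effects.  Exchanging points at distance $\eta$ costs $\eta^2$ per unit of mass.  It also lets the relaxation claim a correlation with the noise worth $\eta^{\kappa/2}$ per unit of mass, up to factors depending on $\sigma$, $r$ and $\log n$.  For $\kappa<4$ the second effect wins at small scales.

Several questions remain.  Our constants are not optimized, and we do not know the true exponent of the gap in $r$, or whether the factor $\log n$ can be removed.  We have not shown that four is a true threshold; it is only the dimension at which our construction stops.  Finally, our result is asymptotic and the noisy metrics need not be Euclidean, so it does not contradict the experiments of \cite{CNKS,TNS}.  It would be interesting to know whether a bounded level is exact when the noise is applied to the positions of the points instead of their distances.

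\end{document}
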